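\documentclass{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{design}{Design condition}

\newcommand{\E}{\overline{\mathbb{E}}}
\newcommand{\Tl}{\underline{T}}
\newcommand{\Tu}{\overline{T}}
\allowdisplaybreaks

\title{Frequency Regulation with Thermostatically Controlled Loads:
A Small-Gain Proof for Non-Atomic Period Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thermostatically controlled loads (TCLs) that react to the grid frequency may
fall into step and sustain oscillations. Kasis and Lestas proposed a
deterministic threshold scheme for such loads. Their main theorem states that,
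for a stable grid with secondary control, suitably designed thresholds and
irrational ratios between load periods, the frequency deviation is arbitrarily
small on arbitrarily long intervals in the limit of infinitely many loads. We
give a short proof of this theorem, with the condition on the periods understood
to hold in the limiting population. There it says that the distribution of
periods has no atoms. The proof rests on one time-averaged small-gain
inequality. It covers the infinite population and the finite populations that
approach it with a common design margin, and it shows in addition that the
proportion of intervals with a small deviation tends to one. We also show by an
example that the statement is false if the condition on the periods is imposed
only at each finite population size.
\end{abstract}

\section{Introduction}

\textbf{Motivation and literature review:}
Refrigerators, air conditioners and other thermostatically controlled loads
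(TCLs) can shift their consumption at short notice, which makes them candidates
for frequency support \cite{short}. Each of them is an oscillator, however, and
all of them observe the same frequency. Feedback may therefore synchronize them,
an effect that led to the randomized controllers of \cite{angeli}. Differences
between the loads work in the opposite direction. Simulations show that they
damp oscillations of the aggregate demand \cite{bendtsen} and can prevent
synchronization under deterministic frequency control \cite{webborn}.

An analytic result for a deterministic scheme was given by Kasis and Lestas
\cite{KL}, following their conference paper \cite{KLcdc}. In their scheme each
load reacts when the frequency deviation reaches its own threshold, and a design
condition limits the demand that reacts to a deviation of a given size. Their
main result \cite[Thm.~2]{KL} assumes irrational period ratios and concludes
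that, as the number of loads tends to infinity, the deviation is arbitrarily
small on arbitrarily long intervals. Their proof is the only one known to us. It
computes the variance of the aggregate demand by equidistribution, selects an
interval on which part of the demand is nearly constant, and transfers this to
the frequency by an $\mathcal{H}_2$ estimate. It then repeats the selection on
nested intervals, with a shrinking set of reacting loads.

\textbf{Contribution:}
We replace the selection of intervals, the $\mathcal{H}_2$ estimate and the
induction by a single inequality. Let $\|\omega\|_\ell$ be the time average of
the largest frequency deviation in a sliding window of radius $\ell$. We show
that
\begin{equation}\label{key}
\|\omega\|_\ell \le \theta\,\|\omega\|_{\ell+h} + c_\ell\,\kappa_h
\qquad\text{for all } \ell,h>0 .
\end{equation}
Here $\theta<1$ comes from the design condition, $c_\ell$ does not depend on
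$h$, and $\kappa_h$ measures the correlation between undisturbed loads over a
time $h$. In the limiting population $\kappa_h\to0$ as $h\to\infty$. The finite
number $\sup_\ell\|\omega\|_\ell$ is then at most $\theta$ times itself, so it
is zero. This gives more than the existence of one good interval: the good
intervals have density one.

The limit of infinitely many loads is not defined in \cite{KL}, and its meaning
matters. We require the irrationality condition to hold in the limiting
population, where it is equivalent to the zero-variance property on which the
proof in \cite{KL} relies (Remark~\ref{rem:limit}). With this reading we prove
the theorem for all the generation dynamics, threshold designs, initial
conditions and solutions allowed in \cite{KL}. We treat both the infinite
population and finite populations that approach it with a common design margin.
One could instead require irrational ratios only at each finite size. We do not
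prove that version, because it is false (Proposition~\ref{prop:example}).

No result of \cite{KL} is used, but three of its ideas are: expanding the
variance over pairs of loads, splitting the loads according to their thresholds,
and bounding the effect of the reacting loads by the $1$-norm of the grid. Our
last step is the classical small-gain argument \cite{zames}, applied to an
asymptotic measure of signal size in the spirit of \cite{teel}. The decay of
$\kappa_h$ is a variant of Wiener's theorem on measures without atoms
\cite{katznelson}, and is proved directly.

\textbf{Paper structure:}
Sections~\ref{sec:notation} and~\ref{sec:grid} fix the notation and the grid
model. Section~\ref{sec:tcl} describes the loads and bounds their variance over
a finite horizon. Section~\ref{sec:control} recalls the control scheme and
states the main theorem. Section~\ref{sec:example} states the counterexample and
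Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Notation}\label{sec:notation}

Signals defined for $t\ge0$ are extended by zero to $t<0$, and $*$ is
convolution on $\mathbb{R}$. For a bounded signal $x$ and $\ell>0$ we write
\begin{gather*}
\E(x)=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau x(t)\,dt,\\
[x]_\ell(t)=\sup_{|s|\le\ell}|x(t+s)|,\qquad \|x\|_\ell=\E([x]_\ell).
\end{gather*}
The upper density of a set of times is $\E$ of its indicator function. The upper
mean $\E$ is subadditive and invariant under time shifts. Hence, by Fubini's
theorem and Fatou's lemma,
\begin{equation}\label{young}
\E(f*x)\le \E(x)\int_{\mathbb{R}} f(t)\,dt
\end{equation}
for integrable $f\ge0$ and bounded $x\ge0$. Probability measures on $(0,\infty)$
converge weakly if their integrals of each bounded continuous function converge.
An atom is a point of positive measure.

\section{Power system model}\label{sec:grid}

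We use the model of \cite{KL}. The frequency deviation $\omega$ and the
generation $p^M$ obey
\begin{equation}\label{grid}
\begin{gathered}
M\dot\omega=-p^L+p^M-D\omega-d^s,\\
p^M=\hat C\hat x+\hat D\omega,\qquad \dot{\hat x}=\hat A\hat x+\hat B\omega,
\end{gathered}
\end{equation}
where $M,D>0$, the constant $p^L$ is the uncontrollable demand, $d^s$ is the
total demand of the TCLs, and $\hat x$ is a state of any finite dimension. With
$x=(\omega,\hat x)$, we write \eqref{grid} as $\dot x=Ax+B(p^L+d^s)$,
$\omega=Cx$. Stability and secondary control are expressed as follows.

\begin{assumption}\label{as:grid}
All eigenvalues of $A$ have negative real part, and $\omega=0$ at the
equilibrium of \eqref{grid} for each constant value of $p^L+d^s$.
\end{assumption}

The impulse response $g(t)=C\mathrm{e}^{At}B$, $t\ge0$, then decays
exponentially, and $g(0)=-1/M$. Its $1$-norm $\hat L=\int_0^\infty|g(t)|\,dt$ is
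thus finite and positive.

\section{Thermostatically controlled loads}\label{sec:tcl}

A \emph{population} is a set $N$ of loads that share a total magnitude
$\Gamma>0$ equally. It is either finite, with the uniform probability measure
$\mu$, or infinite, in which case $N=[0,1]$, $\mu$ is Lebesgue measure, and all
load parameters and states are measurable in the index. Load $j$ has a switch
state $\sigma_j\in\{0,1\}$ (OFF or ON) and a temperature $T_j$, and
\begin{equation}\label{loads}
d^s=\Gamma\int_N\sigma_j\,d\mu(j),\qquad
\dot T_j=-k_j(T_j-\hat T_j+b_j\sigma_j).
\end{equation}
Here $k_j>0$, and the temperature band $[\Tl_j,\Tu_j]$ of the load satisfies
$\hat T_j-b_j<\Tl_j<\Tu_j<\hat T_j$. For finite $N$ this is the model of
\cite{KL}, with $\overline d_j=\Gamma/|N|$ and $b_j=\lambda_j\overline d_j$ in
the notation used there.

\subsection{Periods and duty cycles}

A load \emph{runs freely} on a time interval if its temperature stays in its
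band and it switches ON exactly at $\Tu_j$ and OFF exactly at $\Tl_j$. It then
follows a cycle, with a period $\pi_j$ and a duty cycle $\alpha_j\in(0,1)$
determined by its parameters. Its \emph{phase} is its position on this cycle: a
point of $\mathbb{R}/\mathbb{Z}$ that advances at speed $1/\pi_j$ and lies in
$[0,\alpha_j)$ when the load is ON.

By a \emph{square wave of period $p$} we mean a function
\[
f(t)=\mathbf{1}\{(\phi+t/p)\bmod 1<\alpha\}-\alpha,
\]
with any $\phi\in\mathbb{R}$ and $\alpha\in(0,1)$. While load $j$ runs freely,
$\sigma_j-\alpha_j$ is a square wave of period $\pi_j$. The \emph{period
distribution} $\nu$ of a population is the distribution of $\pi_j$ under $\mu$.

\begin{assumption}\label{as:periods}
The ratio $\pi_i/\pi_j$ is irrational for $\mu\otimes\mu$-almost every pair
$(i,j)$ with $i\ne j$.
\end{assumption}

In a finite population ``almost every'' means ``every'', and this is
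\cite[Assumption~2]{KL}. An infinite population satisfies
Assumption~\ref{as:periods} if and only if $\nu$ has no atoms. Indeed, an atom
gives a set of pairs of positive measure with ratio one, while in the absence of
atoms the rational multiples of any given period form a $\nu$-null set.

\subsection{Variance analysis}

The fluctuation of the demand of a measurable set $S\subseteq N$ is
\[
u_S(t)=\Gamma\int_S(\sigma_j(t)-\alpha_j)\,d\mu(j).
\]
For $h>0$, let $K_h(p,q)$ be the supremum of $|\frac1h\int_0^hf\tilde f\,dt|$
over square waves $f$ of period $p$ and $\tilde f$ of period $q$, and put
\[
\kappa_h(\nu)=\Big(\iint K_h(p,q)\,d\nu(p)\,d\nu(q)\Big)^{1/2}.
\]

\begin{theorem}\label{thm:variance}
Let $\nu$ be the period distribution of a population.
\begin{enumerate}[(i)]
\item If the loads in $S$ run freely on an interval $I$ of length $h$, then
$\frac1h\int_Iu_S^2\,dt\le\Gamma^2\kappa_h(\nu)^2$.
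\item If $\nu_n\to\nu$ weakly, then $\kappa_h(\nu_n)\to\kappa_h(\nu)$ for each
$h$.
\item If $\nu$ has no atoms, then $\kappa_h(\nu)\to0$ as $h\to\infty$.
\end{enumerate}
\end{theorem}

The bound in (i) depends neither on $S$ nor on the phases. It therefore applies
whatever the feedback has done to the loads before the interval begins.

\section{Frequency control of thermostatic loads}\label{sec:control}

\subsection{Frequency control scheme}

In the scheme of \cite{KL}, load $j$ has a frequency threshold $\omega_j^1>0$
and a temperature margin $0<\epsilon_j<(\Tu_j-\Tl_j)/2$. These define two closed
sets in the $(\omega,T)$ plane,
\begin{equation}\label{scheme}
\begin{aligned}
G_j^1&=\{T\ge\Tu_j\}\cup\{\omega\ge\omega_j^1,\ T\ge\Tl_j+\epsilon_j\},\\
G_j^0&=\{T\le\Tl_j\}\cup\{\omega\le-\omega_j^1,\ T\le\Tu_j-\epsilon_j\},
\end{aligned}
\end{equation}
in which the load is switched ON and OFF respectively. Let
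$S(w)=\{j\in N:\omega_j^1\le w\}$ and $\zeta_j=\max(\alpha_j,1-\alpha_j)$. The
design condition of \cite{KL} reads as follows.

\begin{design}\label{des}
There is a margin $\delta>0$ such that, for all $w\ge0$,
\[
\hat L\,\Gamma\int_{S(w)}\zeta_j\,d\mu(j)\le\max(w-\delta,0).
\]
\end{design}

\subsection{Analysis of solutions}

\begin{definition}\label{def:solution}
A \emph{solution} is a trajectory of \eqref{grid}, \eqref{loads} in which each
$\sigma_j$ is piecewise constant and obeys two rules, for $s\in\{0,1\}$. It may
switch to $s$ only when $(\omega,T_j)\in G_j^s$. Between switches, it equals $s$
whenever $(\omega,T_j)$ is in the interior of $G_j^s$. A solution is
\emph{maximal} if it cannot be extended. For an infinite population, solutions
are understood to be defined for all $t\ge0$.
\end{definition}

For finite $N$ this describes the hybrid solutions of \cite{KL}, with the jump
counter suppressed.\footnote{The boundary part of the jump set is printed in
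\cite{KL} with the quantifier ``for all $j$''. We follow the switching law
\cite[(8)]{KL}, under which each load can switch on its own.} Solutions need not
be unique. Their existence for infinite populations is neither claimed nor used.

\begin{lemma}\label{lem:solutions}
For a finite population, maximal solutions exist from every initial condition
and are defined for all $t\ge0$. For any population and any solution on
$[0,\infty)$, each temperature enters its band in finite time and stays there.
From then on, load $j$ runs freely on every interval on which
$|\omega|<\omega_j^1$.
\end{lemma}

\subsection{Performance analysis}

Given $\epsilon,\hat\tau>0$ and a solution, call a time $\tau\ge0$ \emph{quiet}
if
\[
|\omega(t)|\le\epsilon\quad\text{for all }t\in[\tau,\tau+\hat\tau].
\]
The conclusion of \cite[Thm.~2]{KL} is that quiet times exist as
$|N|\to\infty$. Part (i) below takes this limit first, and part (ii) concerns
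large finite populations.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:grid} hold and let $\epsilon,\hat\tau>0$. Consider an
infinite population that satisfies Assumption~\ref{as:periods}, that is, one
whose period distribution $\nu$ has no atoms.
\begin{enumerate}[(i)]
\item If this population satisfies Design condition~\ref{des}, then for every
initial condition and every solution, the times that are not quiet have upper
density zero.
\item Let $N_1,N_2,\dots$ be finite populations whose period distributions
converge weakly to $\nu$, and which satisfy Design condition~\ref{des} with the
same $\Gamma$ and $\delta$. For each $\eta>0$ there is $n_0$ such that, for
every $N_n$ with $n\ge n_0$, every initial condition and every maximal solution,
the times that are not quiet have upper density at most $\eta$.
\end{enumerate}
In particular, quiet times exist in (i), and for all large $n$ in (ii).
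\end{theorem}

In (ii) only the distribution of the periods has to converge. Duty cycles,
thresholds and initial conditions need not. The hypothesis on the periods holds
almost surely if they are drawn independently from a distribution without atoms,
for instance by sampling the thermal parameters uniformly as in the simulations
of \cite{KL}.

\begin{remark}\label{rem:limit}
The proof in \cite{KL} treats every freely running set of loads as having zero
variance once $|N|\to\infty$, whatever the initial phases. For an infinite
population this property is equivalent to Assumption~\ref{as:periods}. One
direction is Theorem~\ref{thm:variance}. For the other, suppose that a set of
loads of positive measure shares one period, and start them all at phase zero.
Their demand is then periodic and not constant, so its variance is positive.
\end{remark}

\section{An example of persistent synchronization}\label{sec:example}

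Finite populations may all satisfy Assumption~\ref{as:periods} while their
limiting period distribution has atoms. The conclusion can then fail.

\begin{proposition}\label{prop:example}
There are a system \eqref{grid} that satisfies Assumption~\ref{as:grid} and a
sequence of loads with the following properties. For every $n$, the population
of the first $n$ loads, with $\Gamma=1$, satisfies Assumption~\ref{as:periods}
and Design condition~\ref{des} with $\delta=1/200$. For every large $n$, it has
a maximal solution such that
\[
\max_{t\in[\tau,\tau+1000]}|\omega(t)|>10^{-5}\quad\text{for all }\tau\ge0 .
\]
\end{proposition}

The example has a slow group and a fast group of loads. On rare occasions the
slow loads switch together, and the resulting frequency excursion bunches the
phases of the fast loads. The fast periods are so close to each other that the
next excursion arrives before these phases have spread out.

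This also shows why nested intervals cannot be used at finite size under
Assumption~\ref{as:periods} alone. The population has to be large in terms of
the length of the outer interval. That length has to exceed the waiting time for
the inner interval, which in turn depends on the population.
Proposition~\ref{prop:example} plays no part in the proof of
Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

The design condition of Kasis and Lestas is a small-gain condition for the time
average of the windowed frequency deviation. When the limiting period
distribution has no atoms, this gives a short proof of their theorem and shows
that the proportion of quiet times tends to one. Irrational period ratios at
each finite size are not enough. A natural next question is how fast the
proportion converges for a given period distribution.

\appendix

\emph{Proof of Theorem~\ref{thm:variance}:}
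(i) Write $u_S^2$ as an integral over $S\times S$ and average over $I$. The pair
$(i,j)$ contributes at most $\Gamma^2K_h(\pi_i,\pi_j)$. Since $K_h\ge0$, we may
enlarge $S\times S$ to $N\times N$.

(ii) Changing the period of a square wave from $p$ to $p'$ alters it on $[0,h]$
only within distance $h|1-p/p'|$ of its jumps, of which there are two per
period. Hence $K_h$ is continuous. It is bounded by one, and
$\nu_n\otimes\nu_n\to\nu\otimes\nu$ weakly.

(iii) Almost every pair $(p,q)$ has an irrational ratio, so by dominated
convergence it suffices to show that $K_h(p,q)\to0$ for such a pair. A square
wave has mean zero, and its $k$th Fourier coefficient has modulus at most
$1/|k|$. Dropping the harmonics with $|k|>m$ therefore causes a mean square
error of at most $2/m$ over a period, and at most $4/m$ over any longer
interval. The product of two truncated waves is a finite sum of exponentials,
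with coefficients bounded by one and frequencies $k/p+l/q\ne0$. Its average over
$[0,h]$ tends to zero, uniformly in the phases and duty cycles. By the
Cauchy--Schwarz inequality, $\limsup_{h\to\infty}K_h(p,q)=O(m^{-1/2})$, and $m$
is arbitrary.
\hfill$\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem:solutions}:}
The sets $G_j^0$ and $G_j^1$ are at distance at least
$\min(\epsilon_j,2\omega_j^1)$, and $(\omega,T_j)$ has bounded speed on bounded
time intervals. So the switches of a load cannot accumulate, and a solution for
a finite population on a bounded interval has a final state. It can be continued
from any state: set $\sigma_j=s$ for each load that lies in $G_j^s$, after which
no switch is due for a positive time. This proves the first claim.

Above its band a load is ON, and $T_j$ moves exponentially towards
$\hat T_j-b_j<\Tl_j$. Below its band it is OFF, and $T_j$ moves towards
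$\hat T_j>\Tu_j$. So $T_j$ reaches the band and cannot leave it. Finally, when
$|\omega|<\omega_j^1$ the conditions in \eqref{scheme} reduce to $T\ge\Tu_j$ and
$T\le\Tl_j$.
\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:main}:}
We first prove \eqref{key} for a solution on $[0,\infty)$ of any population that
satisfies Design condition~\ref{des}, with $\kappa_h$ evaluated at the period
distribution of that population. By Assumption~\ref{as:grid},
\[
\omega=e+g*u_N,
\]
where the transient $e$ tends to zero. Since $|u_N|\le\Gamma$, the signal
$\omega$ is bounded and $\|\omega\|_\ell\le\hat L\Gamma$ for every $\ell$.

Put $\theta=\hat L\Gamma/(\hat L\Gamma+\delta)<1$. As
$|\sigma_j-\alpha_j|\le\zeta_j\le1$, the design condition gives
\begin{equation}\label{gain}
\hat L\,|u_{S(w)}|\le\min\{\hat L\Gamma,\ \max(w-\delta,0)\}\le\theta w .
\end{equation}
The last step holds because
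$\theta w=(1-\theta)\hat L\Gamma+\theta(w-\delta)$.

Cut $[0,\infty)$ into consecutive blocks of length $h$. On each block $I$, let
$w_I=\sup_I|\omega|$ and split $u_N=r+v$, where
\[
r=u_{S(w_I)},\qquad v=u_{N\setminus S(w_I)} .
\]
We have $w_I\le[\omega]_h(t)$ for $t\in I$, so \eqref{gain} gives
\begin{equation}\label{react}
|r|\le(\theta/\hat L)\,[\omega]_h .
\end{equation}
By Lemma~\ref{lem:solutions}, the loads outside $S(w_I)$ run freely on $I$,
except for those that have not entered their bands when $I$ begins. The measure
of the latter tends to zero along the sequence of blocks. Applying
Theorem~\ref{thm:variance}(i) and the Cauchy--Schwarz inequality on each block,
we get
\begin{equation}\label{free}
\E(|v|)\le\Gamma\kappa_h .
\end{equation}

Now take suprema over windows of radius $\ell$ in $\omega=e+g*r+g*v$. Let the
supremum fall on $r$ in the first convolution and on $g$ in the second. By
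\eqref{react},
\[
[\omega]_\ell\le[e]_\ell+(\theta/\hat L)\,|g|*[\omega]_{\ell+h}+[g]_\ell*|v| .
\]
Taking upper means and using \eqref{young} and \eqref{free} gives \eqref{key},
with $c_\ell=\Gamma\int_{\mathbb{R}}[g]_\ell\,dt$. This constant is finite
because $g$ decays exponentially.

In case (i), let $m(\ell)=\|\omega\|_\ell$. In case (ii), let
$m(\ell)=\limsup_{n\to\infty}\sup\|\omega\|_\ell$, where the supremum is over
all maximal solutions for $N_n$. In both cases
$m^*=\sup_\ell m(\ell)\le\hat L\Gamma$, and \eqref{key} with
Theorem~\ref{thm:variance}(ii) gives
\[
m(\ell)\le\theta m^*+c_\ell\,\kappa_h(\nu).
\]
Let $h\to\infty$, using Theorem~\ref{thm:variance}(iii), and then take the
supremum over $\ell$. We obtain $m^*\le\theta m^*$, so $m^*=0$.

If $\tau$ is not quiet, then $[\omega]_{\hat\tau}(\tau)>\epsilon$. Such times
therefore have upper density at most $\|\omega\|_{\hat\tau}/\epsilon$, and both
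claims follow from $m(\hat\tau)=0$.
\hfill$\blacksquare$

\medskip
\emph{Proof of Proposition~\ref{prop:example}:}
We use Kronecker's theorem: a linear flow on a torus whose frequencies are
linearly independent over $\mathbb{Q}$ is minimal \cite[Sec.~1.5]{katok}. By
compactness, each orbit then visits each nonempty open set with bounded gaps.

\emph{Part 1 (the grid):}
Take
\[
\dot\omega=p^M-2\omega-d^s,\qquad \dot p^M=-\omega .
\]
Assumption~\ref{as:grid} holds, $g(t)=(t-1)\mathrm{e}^{-t}$ and
$\hat L=2/\mathrm{e}$. Let $J,J'$ be subintervals of an interval $I$, of equal
length at most one, whose left endpoints differ by at most two. Then
\begin{equation}\label{inverse}
\Big|\int_Jd^s\,dt-\int_{J'}d^s\,dt\Big|\le10\max_I|\omega| ,
\end{equation}
since the three terms of $d^s=p^M-2\omega-\dot\omega$ contribute at most $2$,
$4$ and $4$ times this maximum.

\emph{Part 2 (the loads):}
Give all loads $\Tl_j=7$, $\Tu_j=28$, $\hat T_j=b_j=31$ and $\epsilon_j=1$. The
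ON and OFF times are $(\ln4)/k_j$ and $(\ln8)/k_j$. So $\alpha_j=2/5$, and $k_j$
can be chosen to give any period. Call load $j$ \emph{fast} if $10$ divides $j$,
and \emph{slow} otherwise. Among the first $n$ loads, the fast ones have total
magnitude $\beta=\lfloor n/10\rfloor/n\le1/10$. Give fast loads the threshold
$1/20$ and slow loads the threshold $1$. Since $\hat L\zeta_j<0.45$, Design
condition~\ref{des} holds with $\delta=1/200$.

Choose the slow periods $\pi_j\in[10^4,10^4+1/j]$ with reciprocals linearly
independent over $\mathbb{Q}$. Suppose that the slow loads with $j\le n$ run
freely from phase zero. By Kronecker's theorem there is $R_n$ such that every
time interval of length $R_n$ contains an interval $[a-1,a+2]$ for which all
these loads switch ON during $(a,a+1)$. We take $R_n$ nondecreasing in $n$ and
at least $1000$. Next choose the fast periods one at a time, with
\begin{equation}\label{close}
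|1/\pi_j-1|\le1/(jR_{j^2}),
\end{equation}
avoiding the countably many rational multiples of the periods already chosen.
Then Assumption~\ref{as:periods} holds for every $n$.

Start with $\omega=0$, $p^M=2/5$ and all phases zero, and let each load switch
as soon as it is allowed to, as in the proof of Lemma~\ref{lem:solutions}. There
is no transient, so $|\omega|\le\hat L<1$ and the slow loads do run freely for
all time. For $a$ as above, they are all OFF on $[a-1,a]$ and all ON on
$[a+1,a+2]$. The integrals of $d^s$ over these two intervals differ by at least
$1-2\beta\ge0.8$. By \eqref{inverse}, every interval of length $R_n$ contains a
time at which $|\omega|\ge0.08>1/20$.

\emph{Part 3 (a gap in the fast phases):}
Suppose that $|\omega|\le10^{-5}$ on $W=[\tau,\tau+1000]$. Let $t_0$ be the last
time in $[0,\tau]$ with $|\omega|\ge1/20$, or $t_0=0$ if there is none. Then
$\tau-t_0\le R_n$, and the fast loads run freely from $t_0$ to the end of $W$.

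After the switches at $t_0$, the fast phases avoid an arc of length greater than
$3/10$. This is clear if $t_0=0$. If $\omega(t_0)\ge1/20$, no fast load is OFF
with $T_j\ge8$, which excludes an arc of length $\ln(23/3)/\ln32>3/10$. If
$\omega(t_0)\le-1/20$, no fast load is ON with $T_j\le27$, which excludes an arc
of length $\ln(27/7)/\ln32>3/10$.

Let $F(t)$, $t\in\mathbb{R}$, be the demand that the fast loads would have with
these phases at $t_0$ and with period exactly one. By \eqref{close}, the phase
error on $W$ is at most $2/\sqrt n$ for each fast load with $j\ge\sqrt n$. The
other fast loads have total magnitude at most $1/\sqrt n$. So the true fast
demand differs from $F$ by $O(n^{-1/2})$ in $L^1(W)$, uniformly in $\tau$.

\emph{Part 4 (the gap forces an oscillation):}
In the motion that defines $F$, the empty arc rotates at unit speed. It covers
$[4/5,1)$ throughout some time interval of length $1/10$. At these times every
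fast phase lies in $[0,2/5)$ or $[2/5,4/5)$, so $F(t)+F(t-2/5)=\beta$. Hence
$\int_JF\,dt\ge\beta/20$ for some interval $J$ of length $1/10$. The mean of $F$
is $2\beta/5$, so $\int_{J'}F\,dt\le\beta/25$ for another interval $J'$ of that
length.

Each slow load switches at most once in $W$. If we cut $W$ into $500$ intervals
of length two, the slow demand therefore varies by at most $1/500$ inside one of
them, say $I$. Since $F$ has period one, we may translate $J$ and $J'$ by
integers into $I$. Then
\[
\int_Jd^s\,dt-\int_{J'}d^s\,dt\ge\frac{\beta}{100}-\frac1{5000}-O(n^{-1/2}).
\]
The right side tends to $8\cdot10^{-4}$, while \eqref{inverse} bounds the left
side by $10^{-4}$. This is a contradiction for all $n$ beyond a bound that does
not depend on $\tau$.
\hfill$\blacksquare$

\end{document}
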